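# Monotonicity of Optimal Reinsurance for Drawdowns under Random Inspection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer with a diffusion surplus is inspected at the times of a renewal process. At each inspection it pays a penalty, of at most polynomial growth, if its drawdown exceeds a critical level, and it chooses a new proportional reinsurance treaty. We ask whether the optimal retention level increases with the drawdown. For Poissonian inspection and a convex penalty, this holds for all parameter values if and only if the marginal penalty is log-concave. For Poissonian inspection and the penalty that counts critical observations, monotonicity has been observed numerically. We prove it whenever the optimal retention level is continuous, and we disprove it when inspections are frequent and the two safety loadings are sufficiently close. If the inter-observation times are deterministic, bounded, or Erlang with at least five phases, then for every penalty there are parameters for which monotonicity fails.

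Classification: MSC: Primary 93E20; secondary 91G05, 91B05, 60J65

## 1 Introduction

### 1.1 Problem Formulation

An insurer whose surplus has fallen below its historical maximum has to decide how much risk to keep. In [3], the discounted time with a critical drawdown was minimised under continuous observation. The answer there is monotone: the larger the drawdown, the less reinsurance is bought. Dudziak and Schmidli [5] allowed observations and changes of treaty only at the times of a renewal process. They proved that an optimal strategy exists and computed it numerically. For Poissonian observations, their retention level is positive at zero, increases, and reaches one before the drawdown becomes critical. For deterministic observations it is not always monotone, and reinsurance is sometimes bought in the critical area, which they attribute to the next observation time being known. These findings are not proved in [5]. The present paper determines to what extent they are true.

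Let $W$ be a standard Brownian motion and let $0=T_0<T_1<\cdots$ be an independent renewal process, with $\ell(s)=\mathbb E[e^{-sT_1}]$. A strategy $B$ takes values in $[0,1]$. It is constant on each $[T_n,T_{n+1})$, with a value determined by the information at time $T_n$. For safety loadings $\theta>\eta>0$ and $\sigma>0$, the gain and the drawdown started in $z\ge0$ are
$$
X^B_t=\int_0^t\mu(B_s)\,ds+\sigma\int_0^tB_s\,dW_s,\qquad \Delta^B_z(t)=\max\Bigl\{z,\sup_{s\le t}X^B_s\Bigr\}-X^B_t ,
$$
where $\mu(b)=\eta-(1-b)\theta$. A superscript $b$ denotes the constant strategy $b$. The words increasing and decreasing are used in the weak sense.

A *penalty* is an increasing, left-continuous function $f:\mathbb R\to[0,\infty)$ of at most polynomial growth, such that $f(s)=0$ exactly for $s\le0$. For a critical level $d>0$ and a preference rate $r>0$, put $f_d(z)=f(z-d)$ and
$$
v(z)=\inf_B\mathbb E\Bigl[\sum_{n=0}^\infty e^{-rT_n}f_d(\Delta_z^B(T_n))\Bigr].
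$$
The model of [5] corresponds to the *counting penalty* $f=1_{(0,\infty)}$. We write
$$
u_b(z)=\mathbb E[e^{-rT_1}v(\Delta_z^b(T_1))],\qquad u(z)=\inf_{b\in[0,1]}u_b(z),
$$
and denote the set of minimisers by $\mathcal M(z)$. An *optimal retention function* is a measurable function $b^*$ with $b^*(z)\in\mathcal M(z)$ for all $z$.

Our results are the following.

1. For Poissonian observations and a convex penalty, $b^*$ is unique. It is increasing for all parameter values if and only if $f'$ is log-concave (Theorem 3.3). This covers the penalties $((z-d)^+)^p$ with $p\ge1$.
2. For Poissonian observations and the counting penalty, $b^*$ is increasing on $[d,\infty)$. If it is continuous, it is increasing everywhere (Theorem 3.4).
3. In the same setting, continuity and monotonicity both fail if the intensity is large and $\theta-\eta$ is then taken small. The retention level drops just below $d$ and then jumps up, and almost all risk is still reinsured just above $d$ (Theorem 4.1). So neither effect requires predictable observation times. Every bounded penalty has a non-monotone solution for suitable parameters (Corollary 4.2).
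4. If $T_1$ is bounded, or gamma distributed with shape parameter larger than four, then for every penalty there are parameters for which no $b^*$ is increasing (Theorem 4.3 and Corollary 4.4).

For Poissonian observations we also find $b^*(0)$ explicitly (Lemma 2.5).

For a single period, the link between a monotone risk aversion $f''/f'$ and a monotone exposure goes back to Pratt [11], and it can be treated by total positivity [8]. Results of this type under continuous control are given in [14] and, for drawdowns, in [12]. For Poissonian decision times, the shape of the value function in stopping problems is studied in [7], and barrier strategies in [10]. The one-period argument cannot be iterated here, because the relevant marginal cost is $v'=f_d'+u'$. This function is not log-concave even for $f(s)=s^+$. Instead we compare $u_b$ with a tangent exponential function at a point where $b$ is optimal.

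Two further tools are classical. One is the Wiener–Hopf factorisation, whose use for Poissonian observations is known from [1]. The other is Landau's method of deducing sign changes from complex poles. Optimal strategies that keep oscillating with the state also occur in discrete solvency games, see [6].

Section 2 contains the dynamic programming equation and its form for Poissonian observations. Monotonicity is proved in Section 3, and Section 4 gives the negative results. One standard proof is deferred to the appendix.

## 2 Dynamic Programming

### 2.1 First Results

**Notation 2.1.** Let
$$
a=\theta-\eta,\qquad \gamma=\frac{\theta^2}{2\sigma^2},\qquad \lambda=\frac{\gamma+r}{a},\qquad \bar b=\frac{\theta}{\sigma^2\lambda},\qquad k_b=\frac{\theta}{\sigma^2b},
$$
and $L_bh=\frac12\sigma^2b^2h''-\mu(b)h'$.

We have $\mathbb E[e^{-\nu X^b_t}]=e^{t\psi_b(\nu)}$, where
$$
\psi_b(\nu)=\tfrac12\sigma^2b^2\nu^2-\mu(b)\nu=a\nu-\gamma+\gamma(1-\sigma^2b\nu/\theta)^2. \tag{2.1}
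$$
In particular,
$$
\psi_b(\lambda)=r+\gamma(1-b/\bar b)^2. \tag{2.2}
$$
We will often use the pathwise bounds $z-X_t^b\le\Delta_z^b(t)\le z+\Delta_0^b(t)$.

**Lemma 2.2.** *The function $v$ is increasing and left-continuous, and $v(z)\le C(1+(z-d)^+)^p$ with $C$ and $p$ independent of $d$. It satisfies $v=f_d+u$. Optimal retention functions exist, and each of them, applied at the observation times, gives an optimal strategy. If $f$ is convex, then $(z,b)\mapsto u_b(z)$ is convex.*

For the counting penalty, the dynamic programming equation and the optimal strategy are due to [5]. The general case is proved in the appendix.

**Lemma 2.3.** *If $\bar b\le1$ and $0<\vartheta<1$, then*
$$
v(z)\le\frac{e^{-\vartheta\lambda(d-z)}}{1-\ell((1-\vartheta)r)}\int_{[0,\infty)}e^{-\vartheta\lambda s}\,df(s).
$$

*Proof.* Use the constant strategy $\bar b$. By convexity, $\psi_{\bar b}(\vartheta\lambda)\le\vartheta r$, so $\exp\{-\vartheta\lambda X_t^{\bar b}-\vartheta rt\}$ is a supermartingale. Since $\Delta^{\bar b}_0(t)$ has the law of $\sup_{s\le t}(-X^{\bar b}_s)$, the maximal inequality gives
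$$
\mathbb P[\Delta_z^{\bar b}(t)>d+s]\le e^{\vartheta rt}e^{-\vartheta\lambda(d+s-z)}.
$$
Integrate with respect to $df(s)$, discount, and sum over the observation times. ∎

### 2.2 The Equation for Poissonian Observations

From here to the end of Section 4.1, $T_1$ is exponential with parameter $\rho$. Put $q=r+\rho$ and $\kappa=\rho/q$. Define $x_b>0$ and $y_b\ge0$ by
$$
q\,x_by_b=\tfrac12\sigma^2b^2,\qquad q(y_b-x_b)=\mu(b). \tag{2.3}
$$
Then $x_0=a/q$ and $y_0=0$. For $b>0$, the roots of $\psi_b=q$ are $\alpha_b=1/x_b$ and $-\beta_b=-1/y_b$. Let $\mathcal E_1,\mathcal E_2,\dots$ be independent standard exponential variables. Second derivatives in $z$ are taken from the left.

**Lemma 2.4.** *We have*
$$
u_b(z)=\kappa\,\mathbb E\bigl[v\bigl((z-y_b\mathcal E_1)^++x_b\mathcal E_2\bigr)\bigr], \tag{2.4}
$$
*and this is continuous in $(z,b)$. For $b>0$, the functions $u_b$ and $u_b'$ are analytic in $b$, with jointly continuous $b$-derivatives, and $u_b'$ is locally Lipschitz in $z$. Moreover, $u_b'(0)=0$, and on $(0,\infty)$*
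$$
(q-L_b)u_b=\rho v,\qquad 0<u_b'\le u_b/x_b. \tag{2.5}
$$
*For $c>0$, the function $w=\partial_bu_b|_{b=c}$ satisfies*
$$
(q-L_c)w=\sigma^2c\,(u_c''-k_cu_c'),\qquad w'(0)=0. \tag{2.6}
$$
*The functions $u_b$, $w$ and their first two derivatives have at most polynomial growth.*

*Proof.* We have $u_b(z)=\kappa\mathbb E[v(\Delta_z^b(\tau))]$, where $\tau$ is an independent exponential time with parameter $q$. With $S=\sup_{s\le\tau}X^b_s$,
$$
\Delta_z^b(\tau)=(z-S)^++(S-X^b_\tau).
$$
By the Wiener–Hopf factorisation [9, Chapter 6], $S$ and $S-X^b_\tau$ are independent and exponential with means $y_b$ and $x_b$. This proves (2.4).

Let $K_b(z)=\alpha_b\int_z^\infty e^{-\alpha_b(s-z)}v(s)\,ds$, with $\alpha_0=1/x_0$. Then $u_b(z)=\kappa\mathbb E[K_b((z-y_b\mathcal E_1)^+)]$, which is jointly continuous. For $b>0$,
$$
u_b(z)=\kappa K_b(0)e^{-\beta_bz}+\kappa\beta_b\int_0^ze^{-\beta_b(z-s)}K_b(s)\,ds.
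$$
These formulae give the regularity and growth statements, as well as
$$
x_bK_b'=K_b-v,\qquad y_bu_b'=\kappa K_b-u_b. \tag{2.7}
$$
Together with (2.3), this yields the differential equation in (2.5).

Further, $u_b'(z)=\kappa\beta_b\int_0^ze^{-\beta_b(z-s)}K_b'(s)\,ds$. Here $0\le K_b'\le K_b/x_b$, and $K_b'>0$ on $(0,d]$. This gives $u_b'(0)=0$ and the bounds in (2.5). Differentiation with respect to $b$ gives (2.6). ∎

For $b,c>0$, it follows from (2.5) that
$$
(q-L_c)(u_c-u_b)=(c-b)\bigl[\tfrac12\sigma^2(b+c)u_b''-\theta u_b'\bigr]. \tag{2.8}
$$

**Lemma 2.5.** *Let*
$$
\underline b=\frac{2\theta(\theta-\eta)}{\theta^2+2\sigma^2(r+\rho)}.
$$
*For every penalty, $\mathcal M(0)=\{\underline b\wedge1\}$ and $\mathcal M(z)\subset[\underline b\wedge1,1]$. Moreover, $\alpha_b\ge k_b$ if and only if $b\ge\underline b$.*

*Proof.* The inequality $\alpha_b\ge k_b$ is equivalent to $\psi_b(k_b)=ak_b-\gamma\le q$, that is, to $b\ge\underline b$. Since $\partial_b\psi_b(\nu)=\sigma^2b\nu(\nu-k_b)$, implicit differentiation shows that $y_b$ increases with $b$. It also shows that $x_b$ decreases strictly up to $\underline b$ and increases strictly afterwards.

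The right-hand side of (2.4) is decreasing in $y_b$. It is strictly increasing in $x_b$ whenever $y_b>0$, because $v$ is not constant and $(z-y_b\mathcal E_1)^+$ vanishes with positive probability. Hence $u_b(z)$ decreases strictly on $[0,\underline b\wedge 1]$. For $z=0$ it depends on $x_b$ only. ∎

This explains why the values $b^*(0)$ in [5] are positive and decrease with $\rho$. We next collect three comparison principles.

**Lemma 2.6.**

*(i) Let $b>0$, and let $h$ have a locally Lipschitz derivative on an interval $I$ containing $z_0$. If $h(z_0)=h'(z_0)=0$ and $L_bh\ge-qh^-$ almost everywhere, then $h\ge0$ on $I$.*

*(ii) Let $\varphi\in C^2$ with $\varphi'(0)>0$. Suppose that for each $z\in(0,z')$ there is $b\in\mathcal M(z)$ with $(r-L_b)\varphi(z)\le\rho f_d(z)$. If the minimum of $u-\varphi$ over $[0,z']$ is negative, then it is attained at $z'$ only.*

*(iii) Let $z'\le d$ and $\nu>0$. If for each $z<z'$ there is $b\in\mathcal M(z)$ with $\psi_b(\nu)\ge r$, then $e^{-\nu z}u(z)$ is decreasing on $[0,z']$.*

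*Proof.* (i) Multiply by $\exp\{-2\mu(b)z/(\sigma^2b^2)\}$ and integrate twice from $z_0$. On compact intervals this gives $h^-(z)\le C|\int_{z_0}^zh^-|$. Gronwall's lemma shows that $h^-=0$.

(ii) Suppose that a negative minimum is attained at $z<z'$. Take $b\in\mathcal M(z)$, chosen as in the assumption if $z>0$. By Lemma 2.5, $b>0$. Since $u_b\ge u$ with equality at $z$, the function $h=u_b-\varphi$ has the same minimum at $z$. We cannot have $z=0$, because $h'(0)<0$. So the minimum is interior, and $(r-L_b)h(z)<0$. But (2.5) and $u_b(z)=u(z)$ give
$$
(r-L_b)h(z)=\rho f_d(z)-(r-L_b)\varphi(z)\ge0.
$$

(iii) Otherwise there are $z_1<z_2\le z'$ and $C>0$ such that $u(z)-Ce^{\nu z}$ is negative at $z_1$ and positive at $z_2$. This contradicts (ii). ∎

## 3 Monotone Strategies under Poissonian Observations

### 3.1 Comparison with an Exponential Function

We use the following property of a penalty.

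**(S)** For all $k>0$ and $A\in\mathbb R$, the function $g(s)=f(s)-Ae^{ks}$ does not rise, fall and rise again. That is, there are no $s_1<s_2<s_3<s_4$ with $g(s_1)<g(s_2)$, $g(s_2)>g(s_3)$ and $g(s_3)<g(s_4)$.

Only $A>0$ has to be checked. The counting penalty satisfies (S), because $g$ can rise only across zero. A convex penalty with log-concave derivative satisfies (S), because $\{s:e^{-ks}f'(s)>Ak\}$ is an interval.

The next lemma is the main step.

**Lemma 3.1.** *Assume (S). Let $z_0>0$, $c\in\mathcal M(z_0)\cap(0,1)$ and $w=\partial_bu_b|_{b=c}$. If $u_c''(z_0)\ge k_cu_c'(z_0)$, then $w'(z_0)<0$.*

*Proof.* We drop the index $c$ from $k,x,y,\alpha,\beta$. Define
$$
\varphi(z)=u_c(z_0)+u_c'(z_0)\frac{e^{k(z-z_0)}-1}{k},\qquad g=\rho f_d-(r-L_c)\varphi,
$$
and put $h=u_c-\varphi$ and $\delta=u-\varphi$. Then $\delta\le h$ and $h(z_0)=h'(z_0)=0$. By (2.5),
$$
(q-L_c)h=g+\rho\delta,\qquad\text{and hence}\qquad (r-L_c)h\le g. \tag{3.1}
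$$
At $z_0$ we obtain $g(z_0)=-\frac12\sigma^2c^2h''(z_0)\le0$. We will show that $h\ge0$ on $[0,z_0]$, and deduce the sign of $w'(z_0)$ from this.

*Step 1: the sign of $g$.* If $g\le0$ on $(z_0,\infty)$, then (3.1) and Lemma 2.6(i) give $u_c\ge\varphi$ there. This is impossible, since $u_c$ has polynomial growth. So $g$ is positive somewhere to the right of $z_0$.

It follows that $g^+$ is decreasing on $[0,z_0]$. Otherwise $g$ would rise to a positive value, fall to $g(z_0)\le0$ and rise again, contrary to (S). Thus there is $\zeta\in[0,z_0]$ such that $g$ is positive and decreasing on $[0,\zeta)$, and $g\le0$ on $(\zeta,z_0]$.

*Step 2: the sign of $g+\rho\delta$.* We have $L_b\varphi=k^{-1}\psi_b(k)\varphi'$, which by (2.1) is minimal for $b=c$. Therefore, on $[0,\zeta)$ and for all $b$,
$$
(r-L_b)\varphi\le\rho f_d-g\le\rho f_d .
$$
Let $z<z'<\zeta$ and suppose that $(g+\rho\delta)(z)<0$. Then $\delta(z)<0$, and Lemma 2.6(ii) gives $\delta(z')<\delta(z)$. As $g(z')\le g(z)$, we also have $(g+\rho\delta)(z')<0$. So there is $\xi\in[0,\zeta]$ such that $g+\rho\delta$ is non-negative on $[0,\xi)$ and negative on $(\xi,\zeta)$.

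*Step 3: the sign of $h$.* By (3.1), $L_ch\ge qh$ on $(\xi,\zeta)$ and $L_ch\ge rh$ on $(\zeta,z_0)$. Lemma 2.6(i) gives $h\ge0$ on $[\xi,z_0]$. On $(0,\xi)$ we have $(q-L_c)h\ge0$, which excludes a negative interior minimum. Since $h'(0)<0$ and $h(\xi)\ge0$, we conclude that $h\ge0$ on all of $[0,z_0]$.

*Step 4: the sign of $w'(z_0)$.* Let $\chi(z)=xe^{\beta z}+ye^{-\alpha z}$. By (2.3),
$$
\tfrac12\sigma^2c^2\chi''+\mu(c)\chi'=q\chi,\qquad \tfrac12\sigma^2c^2\chi'(0)+\mu(c)\chi(0)=0.
$$
Multiply (2.6) by $\chi$ and integrate by parts. Since $c$ is an interior minimiser, $w(z_0)=0$. We get
$$
-\tfrac12c\,\chi(z_0)w'(z_0)=\int_0^{z_0}\chi\,(u_c''-ku_c')\,dz=\chi(z_0)\varphi'(z_0)-\int_0^{z_0}\Theta\,u_c'\,dz, \tag{3.2}
$$
where $\Theta=\chi'+k\chi$. By Lemma 2.5, $\alpha\ge k$. Hence
$$
\Theta'(z)=x\beta(\beta+k)e^{\beta z}+y\alpha(\alpha-k)e^{-\alpha z}>0.
$$
Choose $z_*\in[0,z_0]$ with $\Theta\le0$ on $[0,z_*)$ and $\Theta\ge0$ on $(z_*,z_0]$. We use $u_c'\ge0$ on the first interval and $u_c'=\varphi'+h'$ on the second. Since $(\chi\varphi')'=\Theta\varphi'$, the right-hand side of (3.2) is at least
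$$
\chi(z_*)\varphi'(z_*)-\int_{z_*}^{z_0}\Theta h'\,dz=\chi(z_*)\varphi'(z_*)+\Theta(z_*)h(z_*)+\int_{z_*}^{z_0}\Theta'h\,dz.
$$
The first term is positive. The other two are non-negative by Step 3, and both vanish if $z_*=z_0$. ∎

**Lemma 3.2.** *Assume (S), and let $b^*$ be an optimal retention function.*

*(i) There is no open interval on which $b^*$ equals a constant $c<1$.*

*(ii) If $b^*$ is continuous on $[z_1,z_2]$, then $b^*\ge\min\{b^*(z_1),b^*(z_2)\}$ on this interval.*

*Proof.* (i) On such an interval $w=0$. Hence $w'=0$, and (2.6) gives $u_c''=k_cu_c'$. This contradicts Lemma 3.1.

(ii) Suppose that the minimum $c$ of $b^*$ over $[z_1,z_2]$ is smaller than both boundary values. Then $c\in(0,1)$, and it is attained at an interior point $z_0$. By (i) and the intermediate value theorem, there are $z_n^-<z_0<z_n^+$, both converging to $z_0$, with $b^*(z_n^\pm)=c_n>c$ and $c_n\to c$.

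The function $u_{c_n}-u_c$ is non-positive at $z_n^\pm$ and non-negative at $z_0$. It therefore has a non-negative local maximum at some $\zeta_n\in(z_n^-,z_n^+)$. Its derivative vanishes there. Dividing by $c_n-c$ and letting $n\to\infty$ gives $w'(z_0)=0$.

At $\zeta_n$ we also have $(q-L_{c_n})(u_{c_n}-u_c)\ge0$. By (2.8),
$$
\tfrac12\sigma^2(c+c_n)u_c''(\zeta_n)\ge\theta u_c'(\zeta_n).
$$
Since $v$ is lower semicontinuous, (2.5) shows that $u_c''$ is upper semicontinuous. Thus $u_c''(z_0)\ge k_cu_c'(z_0)$. Lemma 3.1 now gives $w'(z_0)<0$, a contradiction. ∎

### 3.2 Convex Penalties

For convex $f$ we let $f'$ denote the right derivative.

**Theorem 3.3.** *Let the observations be Poissonian and let $f$ be a convex penalty. Then the optimal retention function is unique and continuous, and the following statements are equivalent.*

*(a) The function $b^*$ is increasing for all $\theta>\eta>0$ and all $\sigma,r,\rho,d>0$.*

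*(b) The function $f'$ is log-concave on $(0,\infty)$.*

*Under (b) there is $z^*\in[0,\infty)$ such that $b^*$ increases strictly from $\underline b\wedge1$ to $1$ on $[0,z^*]$, and $b^*=1$ on $[z^*,\infty)$.*

*Proof.* By Lemma 2.2, $\mathcal M(z)$ is an interval. If it had positive length, then $b\mapsto u_b(z)$ would be constant by analyticity. This is impossible, because $0\notin\mathcal M(z)$. So the minimiser is unique. It is continuous, because $u_b(z)$ is jointly continuous.

*(b) implies (a).* We first show that $b^*(z)=1$ for arbitrarily large $z$. Let $w=\partial_bu_b|_{b=1}$. Taking Laplace transforms in (2.6) gives, for $\nu>0$,
$$
(q-\psi_1(\nu))\int_0^\infty e^{-\nu z}w\,dz+(\tfrac12\sigma^2\nu-\eta)w(0)=\sigma^2(\nu-k_1)\int_0^\infty e^{-\nu z}u_1'\,dz.
$$
Since $f$ is unbounded, so is $u_1$. The right-hand side therefore tends to $-\infty$ as $\nu\downarrow0$. Consequently $w(z)<0$ for arbitrarily large $z$. At these points $b^*(z)=1$, by convexity in $b$.

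Given $z_1<z$, choose $z_2>z$ with $b^*(z_2)=1$. Lemma 3.2(ii) yields $b^*(z)\ge b^*(z_1)$. The last assertion of the theorem follows from Lemmas 3.2(i) and 2.5.

*(a) implies (b).* Fix $k>0$. Let $c=\frac12$ and choose $\eta,\theta,\sigma$ with $k_c=k$. For fixed $r$, let $\rho\to0$ and $d\to\infty$. The constant in Lemma 2.2 can be chosen uniformly for $\rho\le1$, see (A.1). So (2.4) gives $0\le u(z)\le C\kappa(1+(z-d)^+)^p$. Using (2.4) once more,
$$
\kappa^{-1}u_b(d+s)\longrightarrow G_b(s):=\mathbb E[f(s-X^b_\tau)],
$$
where $\tau$ is an independent exponential time with parameter $r$.

On the real line, $(r-L_b)G_b=rf$. Differentiate in $b$, as in (2.6), and apply the resolvent of $L_c$. With an independent copy $\tau'$ of $\tau$, this gives
$$
\partial_bG_b(s)|_{b=c}=\frac{\sigma^2c}{r}\bigl(N'(s)-kN(s)\bigr),\qquad N(s)=\mathbb E[f'(s-X^c_{\tau+\tau'})].
$$
Suppose that this expression is negative at $s_1$ and positive at some $s_2>s_1$. By convexity in $b$, we then have $b^*(d+s_1)>c>b^*(d+s_2)$ for small $\rho$ and large $d$. This contradicts (a). Therefore $e^{-ks}N(s)$ is quasi-concave.

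As $r\to\infty$, $N$ converges to $f'$ at the continuity points of $f'$. By right-continuity, $e^{-ks}f'(s)$ is quasi-concave, and this holds for every $k>0$.

Now let $0<s_1<s_2$. If $f'(s_1)<f'(s_2)$, choose $k$ such that $e^{-ks}f'(s)$ takes the same value at both points. Then $\log f'$ lies above its chord on $[s_1,s_2]$. If $f'(s_1)=f'(s_2)$, then $f'$ is constant on this interval. This proves (b). ∎

### 3.3 The Counting Penalty

**Theorem 3.4.** *Let the observations be Poissonian and let $f$ be the counting penalty. Every optimal retention function is increasing on $[d,\infty)$. Every continuous optimal retention function is increasing on $[0,\infty)$.*

*Proof.* Let $z_0\ge d$ and $b\in\mathcal M(z_0)$. By (2.5), $u_b$ is twice continuously differentiable on $(d,\infty)$. We claim that $u_b''(z_0+)<0$.

Suppose not, and let $\varphi$ be the tangent line to $u_b$ at $z_0$. It has positive slope. The function $g=\rho-(r-L_b)\varphi$ is decreasing, and $g(z_0)=-\frac12\sigma^2b^2u_b''(z_0+)\le0$. As in (3.1), we have $(r-L_b)(u_b-\varphi)\le g\le0$ on $(z_0,\infty)$. Lemma 2.6(i) gives $u_b\ge\varphi$ there, although $u_b$ is bounded. This proves the claim.

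Since $u_b$ touches $u$ from above at $z_0$, the difference of $u$ and an affine function has no local minimum in $(d,\infty)$. So $u$ is concave on $[d,\infty)$, and hence so is $K_b$. By (2.7),
$$
y_bu_b''+u_b'=\kappa K_b',\qquad u_b'(z_0)>\kappa K_b'(z_0+).
$$
For $z>z_0$, the value $u_b'(z)$ is thus a weighted mean of $u_b'(z_0)$ and the values of $\kappa K_b'$ on $(z_0,z)$. As $K_b'$ is decreasing, $u_b'(z)>\kappa K_b'(z)$. This means that $u_b''<0$ on $(z_0,\infty)$.

Let $0<c<b$. By (2.8), $(q-L_c)(u_c-u_b)>0$ on $(z_0,\infty)$. The function $u_c-u_b$ is bounded, and it is non-negative at $z_0$. Dynkin's formula, applied up to the hitting time of $z_0$, shows that it is positive on $(z_0,\infty)$. Thus $c\notin\mathcal M(z)$ for $z>z_0$, which is the first assertion.

Now let $b^*$ be continuous and not increasing. Then for some $z_1$ the infimum $c$ of $b^*$ over $[z_1,\infty)$ is smaller than $b^*(z_1)$. By the first assertion, the infimum is attained. By Lemma 3.2(i), $b^*$ exceeds $c$ at some later point $z_2$. This contradicts Lemma 3.2(ii). ∎

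## 4 Two Scenarios in which Monotonicity Fails

### 4.1 Poissonian Observations and Close Safety Loadings

The continuity assumption in Theorem 3.4 cannot be removed. An insurer who crosses the level $d$ with a small retention level must keep it until the next observation. Close to $d$ it can then be better either to avoid the crossing, or to take a much larger risk.

**Theorem 4.1.** *Let the observations be Poissonian and let $f$ be the counting penalty. Fix $\theta,\sigma,r,d>0$ and $\varepsilon\in(0,\frac12)$. There is $\rho_0$ with the following property. For each $\rho\ge\rho_0$ and all sufficiently small $a=\theta-\eta>0$, there are $0\le z_1<z_2<d<z_3$ such that*
$$
\mathcal M(z_1)\subset(\bar b/2,1],\qquad \mathcal M(z_2)\subset(0,\varepsilon\bar b),\qquad \mathcal M(z)\subset(\bar b/\varepsilon,\varepsilon)\quad\text{for }z\in[d,z_3].
$$
*Every optimal retention function is then non-monotone and discontinuous.*

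*Proof.* Define $\omega>1$ by $\sqrt\omega-1/\sqrt\omega=2\sqrt{\gamma/q}$. Since $\mu(b)\le\theta b$, (2.3) gives $y_b\le\omega x_b$. As $a\to0$, we have $(x_b,y_b)\to(bx^\circ,b\omega x^\circ)$ for some $x^\circ>0$. Put
$$
\pi=\frac{\kappa}{1+\omega}<\frac12,\qquad A=\frac{4(\gamma+r)}{r},\qquad s_1=\frac{3a\log q}{q}.
$$
The quantities $\omega$, $\pi$ and $\lambda s_1=3(\gamma+r)\log q/q$ do not depend on $a$. They tend to $1$, $\frac12$ and $0$ as $\rho\to\infty$. We take $\rho$ so large that $\omega\le2$, $q>1$ and $\rho>2r$. Further lower bounds on $\rho$, all independent of $a$, arise below. By (2.3),
$$
\sqrt q\,y_b\le\sigma b\le2\sqrt q\,x_b. \tag{4.1}
$$
Let $Y_b=x_b\mathcal E_2-y_b\mathcal E_1$. The argument of $v$ in (2.4) is at least $z+Y_b$, and for $s\ge0$
$$
\kappa\,\mathbb P[Y_b>s]=\frac{\kappa x_b}{x_b+y_b}e^{-s/x_b}\ge\pi e^{-s/x_b}. \tag{4.2}
$$

*Step 1: $u(d)\to\pi/(1-\pi)$ as $a\to0$.* From (4.2) we get $u(d)\ge\pi(1+u(d))$, which is the lower bound.

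Let $\bar v$ be the right-continuous version of $\limsup_{a\to0}v$. It is bounded by $q/r$. By Lemma 2.3 it vanishes on $[0,d)$, because $\lambda\to\infty$. For fixed $b>0$, apply Fatou's lemma to $v(z)\le1+u_b(z)$, and then let $z\downarrow d$. This gives
$$
\bar v(d)\le1+\kappa\,\mathbb E\bigl[\bar v\bigl((d-b\omega x^\circ\mathcal E_1)^++bx^\circ\mathcal E_2\bigr)\bigr].
$$
As $b\downarrow0$, the right-hand side tends to $1+\kappa\,\mathbb P[\mathcal E_2>\omega\mathcal E_1]\,\bar v(d)=1+\pi\bar v(d)$. Therefore $\limsup u(d)\le\bar v(d)-1\le\pi/(1-\pi)$.

From now on $a$ is so small that $\pi\le u(d)\le1$ and $s_1<d/2$.

*Step 2: intermediate retention levels are not optimal near $d$.* Let $z=d-s$ with $0\le s\le s_1$, and let $b\in\mathcal M(z)$. By (2.2) and Lemma 2.6(iii), $e^{-\lambda z'}u(z')$ is decreasing on $[0,d]$. Hence, for all $z'\ge0$,
$$
v(z')\ge u(z)\min\{1,e^{\lambda(z'-z)}\}+1_{\{z'>d\}}.
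$$
Insert this into (2.4), and use
$$
\mathbb E[\min\{1,e^{\lambda Y_b}\}]=1-\frac{y_b}{x_b+y_b}\,\frac{\lambda y_b}{1+\lambda y_b}.
$$
With (4.2) and $u(z)\le1$, we find
$$
e^{-s/x_b}\le\frac r\rho(1+\omega)+\omega\frac{\lambda y_b}{1+\lambda y_b}. \tag{4.3}
$$
Call $b$ *bold* if $\lambda y_b>A$, and *cautious* otherwise. If $b$ is cautious and $\rho$ is large, the right-hand side of (4.3) is at most $1-1/(2A+2)$. So $x_b\le(2A+2)s$. In particular, every minimiser at $d$ is bold. By (4.1),
$$
\frac b{\bar b}\le\frac{4(A+1)\sigma}{\theta}\sqrt q\,\lambda s_1\quad\text{if $b$ is cautious},\qquad \frac b{\bar b}\ge\frac{A\sigma}{\theta}\sqrt q\quad\text{if $b$ is bold}.
$$
For large $\rho$, the first bound is below $\varepsilon$ and the second is above $1/\varepsilon$.

*Step 3: the point $z_2$.* Suppose that every point of $[d-s_1,d]$ has a bold minimiser $b$. Since $u_b$ touches $u$ from above at that point, (2.5) bounds the upper right Dini derivative of $u$ by
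$$
\frac{u}{x_b}\le\frac{2\lambda}{A}u=\frac{r}{2a}u.
$$
With $z=d-s_1$, we thus have $u(z+t)\le u(z)e^{rt/(2a)}$ for $0\le t\le s_1$. Comparison with the retention level $0$ gives
$$
u(z)\le\kappa\,\mathbb E[v(z+a\mathcal E_2/q)]\le\frac{\kappa\,u(z)}{1-r/(2q)}+\frac\rho r\,e^{-qs_1/a}.
$$
As $e^{-qs_1/a}=q^{-3}$, this implies $u(z)\le2/(r^2q)$. On the other hand, $u(z)\ge\pi e^{-\lambda s_1}$. For large $\rho$ these bounds are incompatible.

So there is $z_2\in[d-s_1,d)$ at which all minimisers are cautious. By Step 2, every optimal retention function omits the values $[\varepsilon\bar b,\bar b/\varepsilon]$ on $[z_2,d]$, and takes values on both sides of this interval. It is therefore discontinuous.

*Step 4: the point $z_1$.* By (2.1), there is $\vartheta<1$, depending on $\gamma$ and $r$ only, such that $\psi_b(\vartheta\lambda)\ge r$ for all $b\le\bar b/2$. Suppose that every $z\le d/2$ has a minimiser $b\le\bar b/2$. Lemma 2.6(iii) then gives
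$$
\pi\le u(d)\le u(0)e^{(1+\vartheta)\lambda d/2}.
$$
Apply Lemma 2.3 with an exponent between $(1+\vartheta)/2$ and $1$. The right-hand side then tends to zero as $a\to0$. So the required point $z_1\le d/2$ exists for small $a$.

*Step 5: the critical area.* We have $y_b\le\omega x^\circ$ for all $b$ and $a$. Iterating (2.4) gives
$$
u(d+S)\ge\sum_{n\ge1}\kappa^n\,\mathbb P[\omega x^\circ(\mathcal E_1+\dots+\mathcal E_n)<S].
$$
The sum tends to $\rho/r>2$ as $S\to\infty$. Fix $S$, independent of $a$, with $u(d+S)\ge2$. For $b\in\mathcal M(d)$, (4.2) and $u(d)\le1$ yield
$$
u(d)\ge\pi(1+u(d))+\pi e^{-S/x_b}.
$$
By Step 1, $x_b\to0$ as $a\to0$, uniformly in $b\in\mathcal M(d)$. With (4.1) and Step 2, we obtain $\mathcal M(d)\subset(\bar b/\varepsilon,\varepsilon)$ for small $a$. By joint continuity of $u_b(z)$, the same inclusion holds on some interval $[d,z_3]$. ∎

**Corollary 4.2.** *Let the observations be Poissonian. For every bounded penalty there are parameters for which no optimal retention function is increasing.*

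*Proof.* We may assume that $f(\infty)=1$. Choose parameters as in Theorem 4.1. Multiplying $\eta,\theta,\sigma,d$ and the drawdown by $n$ is equivalent to replacing $f$ by $f^{(n)}(s)=f(ns)$.

The argument of $v$ in (2.4) has a density bounded by $\max_b1/x_b$. Hence the expected absolute difference between $f^{(n)}$ and the counting penalty after one step is at most some $\varepsilon_n\to0$, uniformly in $(z,b)$. Thus
$$
|u_b^{(n)}-u_b|\le\kappa\|u^{(n)}-u\|_\infty+\kappa\varepsilon_n .
$$
It follows that $u_b^{(n)}\to u_b$ uniformly in $(z,b)$. The inclusions for $\mathcal M(z_1)$ and $\mathcal M(z_2)$ therefore persist for large $n$. ∎

### 4.2 Deterministic and Other Observations

We return to a general renewal process.

**Theorem 4.3.** *Suppose that $m(s)=\mathbb E[e^{sT_1}]$ is finite for $s<s^*$, where $s^*\in(0,\infty]$. Suppose also that $m(s_0)=1$ for some complex $s_0\ne0$ with $\operatorname{Re}s_0<s^*$. Then for every penalty there are $\theta>\eta>0$ and $\sigma,r>0$ such that, for all sufficiently large $d$, no optimal retention function is increasing.*

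*Proof.* *Step 1: the parameters.* For $\gamma,\lambda>0$ let
$$
\theta=2\gamma/\lambda,\qquad \sigma^2=2\gamma/\lambda^2,\qquad \eta=\theta/4,\qquad r=\gamma/2.
$$
This agrees with Notation 2.1 and gives $\bar b=1$. The function $\Psi=\psi_1-r$ satisfies $\Psi(\lambda t)=\gamma(t-1)(t+\frac12)$.

The equation $\Psi(\lambda t)=s_0$ has a root $t_0=1+2s_0/(3\gamma)+O(\gamma^{-2})$. Hence $\Psi(\lambda\operatorname{Re}t_0)\to\operatorname{Re}s_0$ as $\gamma\to\infty$. Fix $\gamma$ so large that $\lambda\operatorname{Re}t_0$ lies in the interval $J=\{\nu>0:\Psi(\nu)<s^*\}$. This condition does not involve $\lambda$. Note that $(0,\lambda]\subset J$.

The Laplace transform $\hat f(\nu)=\int_0^\infty e^{-\nu s}f(s)\,ds$ has isolated zeros in $\operatorname{Re}\nu>0$. So we can fix $\lambda$ with $\hat f(\lambda t_0)\ne0$.

Assume now that, along a sequence $d\to\infty$, there are increasing optimal retention functions $b^{(d)}$. We write $v^{(d)}$ for the value functions.

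*Step 2: $b^{(d)}(d+s)\to1$ for every $s\in\mathbb R$.* Let $A_n$ be the event that $\theta t+\sigma W_t$ has a non-positive increment over each of the first $n$ observation periods. On $A_n$, the drawdown grows by at least $aT_n$ under any strategy. For $n$ large, depending on $s$ only,
$$
v^{(d)}(d+s)\ge\mathbb E[e^{-rT_n}f(s+aT_n);A_n]=:C_s>0. \tag{4.4}
$$
In particular, each $v^{(d)}$ is positive.

Suppose that $b^{(d)}(D)\le c<1$ along a subsequence, where $D=d+s$. Then $b^{(d)}\le c$ on $[0,D]$. By (2.2), there is $\nu\in(0,\lambda)$ with $\psi_b(\nu)>r$ for all $b\le c$. By monotone convergence and compactness of $[0,c]$, there are $L,\varepsilon>0$ with
$$
\mathbb E\bigl[e^{-rT_1}e^{\nu\min\{-X^b_{T_1},L\}}\bigr]\ge1+\varepsilon,\qquad b\le c.
$$
Let $I>0$ be the infimum of $e^{-\nu z}v^{(d)}(z)$ over $[0,D+L]$. For $z\le D$ and $b=b^{(d)}(z)$,
$$
v^{(d)}(z)\ge\mathbb E\bigl[e^{-rT_1}v^{(d)}(\min\{\Delta_z^b(T_1),z+L\})\bigr]\ge(1+\varepsilon)Ie^{\nu z}.
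$$
So $I$ is also the infimum over $(D,D+L]$. With (4.4), we get $v^{(d)}(0)\ge I\ge C_se^{-\nu(D+L)}$. For large $d$ this contradicts Lemma 2.3, applied with $\vartheta\lambda>\nu$.

*Step 3: the limiting inequality.* Let
$$
V(s)=\sum_{n\ge0}\mathbb E[e^{-rT_n}f(s-X^1_{T_n})],\qquad \underline V(s)=\liminf_d v^{(d)}(d+s).
$$
The function $\underline V$ is increasing, and $X^1_{T_1}$ has no atoms. Step 2 and Fatou's lemma therefore give
$$
\underline V(s)\ge f(s)+\mathbb E[e^{-rT_1}\underline V(s-X^1_{T_1})].
$$
By iteration, $\underline V\ge V$.

Consider the strategy that uses $b$ in the first period and $1$ afterwards. By dominated convergence, its cost from $d+s$ tends to $f(s)+\mathbb E[e^{-rT_1}V(s-X_{T_1}^b)]$. This limit is at least $\underline V(s)\ge V(s)$. Consequently, for all $b\in[0,1]$ and $s\in\mathbb R$,
$$
H_b(s):=\mathbb E\bigl[e^{-rT_1}\bigl(V(s-X^b_{T_1})-V(s-X^1_{T_1})\bigr)\bigr]\ge0.
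$$

*Step 4: a complex pole.* For $0<\nu<\lambda$ and $b$ close to $1$, Fubini's theorem gives
$$
\int_{\mathbb R}e^{-\nu s}H_b(s)\,ds=\hat f(\nu)\,\frac{m(\psi_b(\nu)-r)-m(\Psi(\nu))}{1-m(\Psi(\nu))}.
$$
Divide by $1-b$ and let $b\uparrow1$. The limit is
$$
R(\nu)=\sigma^2\nu(\lambda-\nu)\hat f(\nu)\,\frac{m'(\Psi(\nu))}{1-m(\Psi(\nu))}.
$$
A finite pointwise limit of moment generating functions on an open interval around zero is again a moment generating function [4]. After an exponential tilt and a normalisation, this shows that on $(0,\lambda)$ the function $R$ is the two-sided Laplace transform of a non-negative measure.

The only zero of the denominator in $J$ is the simple zero at $\lambda$, and the factor $\lambda-\nu$ removes it. So $R$ is analytic near every point of $J$. By Landau's theorem [13, Chapter II, Theorem 5b], a finite abscissa of convergence of the transform of a non-negative measure is a singular point. Hence the transform converges on all of $J$, and it is analytic in the strip $\operatorname{Re}\nu\in J$.

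Since $\operatorname{Re}\Psi(\nu)\le\Psi(\operatorname{Re}\nu)$, the function $R$ is meromorphic in this strip, and it agrees with the transform there. But $m'/(1-m)$ has a pole at $s_0$, and $\nu(\lambda-\nu)\hat f(\nu)$ does not vanish at $\lambda t_0$. Thus $R$ has a pole at $\lambda t_0$, which lies in the strip. This is a contradiction. ∎

**Corollary 4.4.** *The conclusion of Theorem 4.3 holds if $T_1$ is bounded, in particular for deterministic observations. It also holds if $T_1$ is gamma distributed with shape parameter $n>4$.*

*Proof.* If $T_1$ is bounded, then $m-1$ is entire of order at most one and has a simple zero at $0$. If there were no other zero, Hadamard's factorisation would give $m(s)-1=Cse^{As}$. This is incompatible with $m(s)\to0$ as $s\to-\infty$.

In the gamma case, $m(s)=(1-s/s^*)^{-n}$. We take $s_0=s^*(1-e^{2\pi i/n})$. Its real part is smaller than $s^*$, because $n>4$. ∎

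**Remark 4.5.** Two questions remain open. We do not know whether Theorem 3.3 extends to renewal processes not covered by Theorem 4.3, such as Erlang observations with two, three or four phases. For the counting penalty under Poissonian observations, we do not determine the exact set of parameters for which $b^*$ is continuous.

## Appendix

*Proof of Lemma 2.2.* Choose $p\ge1$ with $f(s)\le C(1+s^+)^p$, and let $S_t=\theta t+2\sigma\sup_{s\le t}|W_s|$. Then $\Delta_z^b(t)\le z+S_t$ for all $b$. Moreover, $e^{-rt/2}\mathbb E[(1+S_t)^p]$ is bounded in $t$. A constant strategy therefore gives
$$
v(z)\le\frac{C'}{1-\ell(r/2)}(1+(z-d)^+)^p, \tag{A.1}
$$
where $C'$ depends neither on $d$ nor on the renewal process.

Let $h(z)=(K+z)^p$. For large $K$, dominated convergence shows that
$$
\varrho:=\mathbb E[e^{-rT_1}(1+S_{T_1}/K)^p]<1 .
$$
Thus $\mathbb E[e^{-rT_1}h(\Delta_z^b(T_1))]\le\varrho h(z)$ for all $b$.

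Consider the non-negative, increasing, lower semicontinuous functions $g$ with $\sup g/h<\infty$. They form a complete metric space for the distance $\sup|g_1-g_2|/h$. For such a function, $\mathbb E[e^{-rT_1}g(\Delta_z^b(T_1))]$ is lower semicontinuous in $(z,b)$ by Fatou's lemma. Its minimum over $b\in[0,1]$ is then attained, is lower semicontinuous in $z$, and admits a measurable minimiser [2, Propositions 7.32 and 7.33]. Hence
$$
\mathcal Tg(z)=f_d(z)+\min_{b\in[0,1]}\mathbb E[e^{-rT_1}g(\Delta_z^b(T_1))]
$$
defines a contraction of this space with constant $\varrho$. Let $g$ be its fixed point.

We identify $g$ by the martingale argument of [5, Theorem 2.9]. For any strategy $B$, the process
$$
\sum_{j<n}e^{-rT_j}f_d(\Delta_z^B(T_j))+e^{-rT_n}g(\Delta_z^B(T_n))
$$
is a submartingale. It is a martingale if $B$ is given by a measurable minimiser. The expectation of the last term is $O(\varrho^n)$. Therefore $g=v$, and every such strategy is optimal.

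Finally,
$$
\Delta_z^b(t)=\max\Bigl\{z-X^b_t,\ \sup_{s\le t}(X^b_s-X^b_t)\Bigr\}
$$
is a supremum of affine functions of $(z,b)$. If $f$ is convex, then $\mathcal T$ preserves convexity. So $v$ is convex, and $u_b(z)$ is jointly convex. ∎
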